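# Limits to the acceleration of the Bock iteration for the ODE estimation problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bock iteration fits an ordinary differential equation (ODE) to $n$ noisy observations without using second derivatives of the vector field. Osborne found its convergence rate multiplier to be $O(\sigma n^{-1/2})$, where $\sigma$ is the noise level. This paper determines how much any other algorithm can gain in the worst case.

The setting is the trapezoidal discretization of an identifiable model on a fixed interval, with normal errors and a start within $O(n^{-1/2})$ of the true solution. The vector field is smooth in the state and has $r\ge1$ time derivatives. The number $k$ of steps is fixed as $n\to\infty$, and the lower bounds require sufficiently many parameters in terms of $k$.

Among algorithms that evaluate the vector field and its Jacobian at one parameter value per step, the Bock iteration has optimal order. As the number of parameters grows, the gain that can be guaranteed over its multiplier is at most a factor of two per step. If $K\le n/3$ Hessian evaluations are added, the best reduction per step is of order $n^{-1/2}(K+1)^{-r-1/2}$. If a step consists of $n$ unrestricted Jacobian evaluations, it is of order $n^{-r-1}$. The last two rates are attained by a sampled Bock iteration, after a number of preliminary steps depending only on $r$. The lower bounds allow randomization and unlimited memory, and the hard ODE is fixed before the errors are drawn.

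## 1 Introduction

Leaving second derivatives out of Newton's method saves work and gives up second order convergence. The question here is whether the Bock iteration [7] makes the best use of the information that remains.

Consider $dx/dt=f(t,x)$, $x\in R^m$, on $[0,1]$. The equation is in smoothing form, so $s$ of the components of $x$ are parameters $\beta$ with $d\beta/dt=0$. The true solution $x^*$ is observed through

$$y_i=\mathcal Ox^*(t_i)+\varepsilon_i,\qquad t_i=(i-1)\Delta t,\quad \Delta t=1/(n-1),$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2I)$ and $\sigma>0$ is fixed. The simultaneous estimate $\widehat x$ minimizes

$$\Phi(x)=\frac1{2n}\sum_{i=1}^n|y_i-\mathcal Ox_i|^2$$

subject to

$$c_i(x)=x_{i+1}-x_i-\tfrac{\Delta t}2\big(f(t_i,x_i)+f(t_{i+1},x_{i+1})\big)=0,\qquad 1\le i<n.$$

Put $A=\nabla^2\Phi$ and $C=\nabla c$. The Hessian of the Lagrangian $\Phi+\sum\lambda_i^Tc_i$ is $A+B$, where $B$ is block diagonal with

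$$B_i=-\tfrac{\Delta t}2\,\nabla^2_{xx}\big[(\lambda_{i-1}+\lambda_i)^Tf(t_i,x_i)\big],\qquad\lambda_0=\lambda_n=0.\tag{1}$$

The step

$$\begin{bmatrix}A+\widetilde B&C^T\\C&0\end{bmatrix}\begin{bmatrix}x^+-x\\\lambda^+\end{bmatrix}=-\begin{bmatrix}\nabla\Phi(x)\\c(x)\end{bmatrix}\tag{2}$$

is Newton's when $\widetilde B=B$ and Bock's when $\widetilde B=0$. Osborne [12] observed that the Lagrange multipliers behave like a random walk on the scale

$$\nu=\sigma n^{-1/2}.$$

He deduced the estimate $O(\nu)$ for the convergence rate multiplier $\varpi$ of the Bock iteration, which is the spectral radius of the derivative of the step at the solution.

To compare other methods with this one, three ways of learning about $f$ are distinguished.

- An *evaluation* returns $f$ and $\nabla_xf$ at one point $(t,x)$.
- A *sweep* is any number of successive evaluations with a common value of $\beta$.
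- A *probe* returns derivatives of all available orders at one point.

A Bock step uses one sweep of $n$ evaluations, since it satisfies the linear constraints $\beta_{i+1}=\beta_i$ exactly. Shooting methods, quasi-Newton methods and Anderson acceleration also proceed by sweeps.

An *algorithm* knows $\mathcal O$, the data and a starting trajectory. It chooses its requests by arbitrary measurable rules, possibly random, and has unlimited memory and exact arithmetic. When sweeps are counted, the first is made at the starting parameter value. The error of an algorithm is the distance of its output from $\widehat x$.

Set

$$\gamma=\nu\,(K+1)^{-r-1/2},\qquad k_0=6r+4.$$

The orders of error obtained are listed below. They hold in probability, for fixed $k$, under the assumptions of Section 2. The last two upper bounds require $k>k_0$.

| Information | Attained | Worst case lower bound | Conditions for the lower bound |
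|---|---|---|---|
| $k$ sweeps | $\nu^{k+1}$ (Bock) | $\nu^{k+1}$ | $s\ge k$ |
| $k$ sweeps, $K$ probes | $\nu\gamma^{k-k_0}$ | $\nu\gamma^k$ | $s\ge k$, $K\le n/3$ |
| $kn$ evaluations | $\nu n^{-(r+1)(k-k_0-1)}$ | $\nu n^{-(r+1)(k+2)}$ | $s\ge12k(k+1)$ |

Thus at the Bock cost of $n$ evaluations per step, Osborne's exponent $1/2$ can be raised to $r+1$ and, with enough parameters, no further.

Earlier comparisons for dynamic problems concern particular methods. For example, Baumgärtner, Messerer and Diehl [6] show that three Gauss-Newton formulations share one local rate. Yudin and Gasnikov [15] prove lower bounds for Gauss-Newton type methods under a span condition, with worst case residuals. Lower bounds for finite sums appear in [1, 14], and in [3] for second order methods with restricted linear algebra. These bounds involve neither residuals produced by noise nor terms linked by smoothness in time, and those two features determine the rates above.

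Several ideas are borrowed.

- The exponent $r+1/2$, the combination of interpolation with random sampling, and the use of independent bumps for a lower bound come from Bakhvalov's work on quadrature [5]. See [9] for initial value problems.
- Sampling of Hessians is standard [13].
- The optimality of Chebyshev acceleration for linear systems, which underlies the factor of two, is treated by Nemirovsky [11].
- Conditioning a rotationally invariant matrix on adaptive matrix-vector products follows [8].

Two further difficulties arise here. The Hessians in (1) are weighted by noise that the algorithm can see and the ODE cannot anticipate. Also, the errors to be bounded are arbitrarily high powers of $n^{-1}$, so the problem cannot be replaced by one linearization. Lemma 6 handles this by expanding afresh about whatever the algorithm currently knows.

Section 2 constructs the sampled iteration and proves the upper bounds. Section 3 introduces the hard problems and measures the uncertainty left by a set of requests. Section 4 derives the lower bounds. An interpolation estimate is deferred to the Appendix.

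## 2 A sampled Bock iteration

Fix an integer $r\ge1$. The following assumptions are made.

1. The derivatives $\partial_t^a\nabla_x^bf$ with $a\le r$ and $b\le r+2$ are continuous and bounded by $L$ on $[0,1]\times\{|x|\le2\}$, and $|x^*(t)|\le1$.
2. The matrix $\int_0^1X^T\mathcal O^T\mathcal OX\,dt$ is positive definite, where $X$ is the fundamental matrix of the equation linearized about $x^*$, with $X(0)=I$.
3. The starting trajectory $x^0$ has a constant parameter part, and $\|x^0-x^*\|=O_P(\nu)$.

Here $|\cdot|$ is the Euclidean or operator norm, $\|u\|=\max_i|u_i|$ and $\|u\|_1=\sum_i|u_i|$. The symbol $O_P$ denotes a bound in probability, and $\lesssim$ omits a constant independent of $n$ and $K$. In this section such constants depend on $f$ only through $r$, $m$, $L$ and the least eigenvalue in assumption 2. Throughout, $n$ is large.

For $C=C(x)$ with $\|x\|\le2$, the discrete Gronwall inequality gives

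$$\|u\|\lesssim|u_1|+\|Cu\|_1,\qquad\|\lambda\|\lesssim\max_j\Big|\sum_{i\le j}(C^T\lambda)_i\Big|.\tag{3}$$

Define the $nm\times m$ matrix $Z(x)$ by $CZ=0$ and $Z_1=I$. By (3) its blocks are bounded and Lipschitz in $x$. At $x^*$ they differ from $X(t_i)$ by $O(1/n)$. Hence $Z^TAZ$ is uniformly positive definite in a fixed neighbourhood of $x^*$.

The first lemma is Osborne's multiplier estimate in the form needed here.

**Lemma 1.** *With probability tending to one there is exactly one stationary point $\widehat x$ in a fixed neighbourhood of $x^*$. It is the minimizer there, and $\|\widehat x-x^*\|+\|\widehat\lambda\|=O_P(\nu)$.*

*Proof.* Kolmogorov's inequality gives

$$M=\max_j\Big|\frac1n\sum_{i\le j}\varepsilon_i\Big|=O_P(\nu).$$

Summation by parts gives

$$\Big|\frac1n\sum_i\varepsilon_i^Tu_i\Big|\le M\Big(|u_n|+\sum_i|u_{i+1}-u_i|\Big).\tag{4}$$

Parametrize the feasible trajectories by $\xi=x_1$ near $\xi^*=x^*(0)$. Then $\|x(\xi^*)-x^*\|=O(1/n)$. The first two derivatives of $x(\xi)$ are uniformly bounded and have uniformly bounded variation in $i$.

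By (4), the gradient of $\Phi(x(\xi))$ at $\xi^*$ is $O(M+1/n)$, and its Hessian is $Z^TAZ+O(M+1/n+|\xi-\xi^*|)$. For small $M$ the function is therefore strongly convex on a fixed ball, with its minimizer within $O(M+1/n)$ of $\xi^*$. Finally, $C^T\widehat\lambda=-\nabla\Phi(\widehat x)$ and (3) give $\|\widehat\lambda\|\lesssim M+\|\widehat x-x^*\|$. ∎

Hats will denote values at $(\widehat x,\widehat\lambda)$.

**Lemma 2.** *Let $\widetilde B$ be symmetric and block diagonal, and put*

$$\Lambda=\|\widehat\lambda\|+\sum_i|\widetilde B_i|,\qquad\mu=|\widehat Z^T(\widetilde B-\widehat B)\widehat Z|,\qquad e=\|x-\widehat x\|.$$

*If $\Lambda$, $e$ and $\|\widehat x-x^*\|$ are small enough, then (2) has a unique solution and*

$$\|x^+-\widehat x\|+\|\lambda^+-\widehat\lambda\|\lesssim\Lambda e+e^2,\qquad\|c(x^+)\|_1\lesssim e^2,\tag{5}$$

$$\|x^+-\widehat x\|\lesssim\mu e+\Lambda\|c(x)\|_1+e^2.\tag{6}$$

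*The convergence rate multiplier of the step is $O(\mu)$.*

*Proof.* The system is nonsingular because $C$ has full row rank and $Z^T(A+\widetilde B)Z$ is uniformly positive definite. Write $d=x-\widehat x$ and $d^+=x^+-\widehat x$. Subtracting the necessary conditions from (2) and using Taylor's theorem gives

$$Cd^+=O(e^2),\qquad(A+\widetilde B)d^++C^T(\lambda^+-\widehat\lambda)=(\widetilde B-\widehat B)d+O(e^2).\tag{7}$$

The remainders are measured in $\|\cdot\|_1$, since every nonlinear term carries a factor $\Delta t$.

By (3), $\|d^+-Zd_1^+\|\lesssim e^2$. Multiply the second equation of (7) by $Z^T$ and use $\|Z-\widehat Z\|\lesssim e$ to obtain

$$\|d^+\|\lesssim|\widehat Z^T(\widetilde B-\widehat B)d|+e^2.\tag{8}$$

This gives the bound on $d^+$ in (5). The multiplier bound follows from (7) and (3). Also $\|c(x^+)\|_1\lesssim\|x^+-x\|^2\lesssim e^2$.

Next, $\widehat Cd=c(x)+O(e^2)$, so $\|d-\widehat Zd_1\|\lesssim\|c(x)\|_1+e^2$. Substitution in (8) proves (6).

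By (7), the derivative of $x\mapsto x^+$ at $\widehat x$ is

$$\widehat Z\,[\widehat Z^T(A+\widetilde B)\widehat Z]^{-1}\widehat Z^T(\widetilde B-\widehat B).$$

Moving the first factor to the end preserves the nonzero eigenvalues and gives a matrix of norm $O(\mu)$. ∎

The last step is Osborne's reduction to an $m\times m$ matrix. It shows that $\widetilde B$ need only approximate the sum $\sum\widehat Z_i^T\widehat B_i\widehat Z_i$, which is a quadrature problem.

The *sampled Bock iteration* is defined as follows for $2r\le K\le n$. For $K<2r$ it is the Bock iteration itself.

1. Take $k_0$ Bock steps, ending at $(x,\lambda)$. Write $T_i=\nabla_{xx}^2f(t_i,x_i)$.
2. Divide the grid into $\lfloor K/(2r)\rfloor$ consecutive blocks whose sizes differ by at most one. In a block of $l$ nodes, probe $r$ nodes with index spacing $\lfloor l/r\rfloor$. Let $\overline T_i$ be the resulting piecewise polynomial interpolant.
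3. Probe $K'=\lfloor K/2\rfloor$ independent, uniformly chosen nodes. If node $i$ is drawn $n_i$ times, set
$$\widetilde T_i=\overline T_i+\frac{n\,n_i}{K'}(T_i-\overline T_i).$$
4. Form $\widetilde B$ from (1) with $\widetilde T_i$ in place of $T_i$. Use this fixed matrix in all later steps (2).

At most $K$ probes are used, and the sparsity of (2) is preserved.

**Theorem 3.** *Under assumptions 1–3, fix $k$ and let $0\le K\le n$. After $k$ sweeps the Bock iteration has error $O_P(\nu^{k+1})$. The sampled iteration has convergence rate multiplier $O_P(\gamma)$, and its error after $k\ge k_0$ sweeps is $O_P(\nu\gamma^{k-k_0})$.*

*Proof.* Lemmas 1 and 2 give the statement about the Bock iteration and settle the case $K<2r$.

Let $K\ge2r$ and $\epsilon_j=\nu^{k_0+1}\gamma^j$. Since $\gamma\gtrsim\nu^{2r+2}$, the choice of $k_0$ gives

$$\epsilon_j\lesssim\gamma^3/\nu\lesssim\gamma.\tag{9}$$

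After step 1, both $x$ and $\lambda$ have error $O_P(\epsilon_0)$. The matrix $B$ formed exactly at $(x,\lambda)$ therefore satisfies $\sum|B_i-\widehat B_i|=O_P(\gamma)$. Applying the Appendix at $\widehat x$, and using the bounded Lebesgue constants found there, gives $\max|T_i-\overline T_i|=O_P(K^{-r})$. In particular $\Lambda=O_P(\nu)$.

Conditionally on everything before step 3, the matrix $\widehat Z^T(\widetilde B-B)\widehat Z$ is a centred average of $K'$ independent matrices. Each has norm $O(\|\lambda\|\max|T_i-\overline T_i|)$. Chebyshev's inequality gives $\mu=O_P(\gamma)$, which proves the multiplier estimate.

It remains to check by induction that

$$\|x^{k_0+j}-\widehat x\|=O_P(\epsilon_j),\qquad\|c(x^{k_0+j})\|_1=O_P(\epsilon_j^2/\gamma^2).$$

For $j=0$ use (5) and $\gamma\le\nu$. By (6) and (9), the next error is

$$O_P(\gamma\epsilon_j+\nu\epsilon_j^2/\gamma^2+\epsilon_j^2)=O_P(\epsilon_{j+1}).$$

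By (5), the next constraint residual is $O_P(\epsilon_j^2)=O_P(\epsilon_{j+1}^2/\gamma^2)$. ∎

**Corollary 4.** *Under the same assumptions, for fixed $k>k_0$, the error $O_P(\nu n^{-(r+1)(k-k_0-1)})$ is attainable with $kn$ evaluations and no second derivatives.*

*Proof.* Take $K=\lfloor n/(m+1)\rfloor$, so that $\gamma$ has order $n^{-r-1}$. Replace each probe by symmetrized difference quotients of $\nabla_xf$ with increment $n^{-r-1}$. This costs at most $n$ evaluations in all. The norms of the resulting changes in the $\widetilde B_i$ sum to $O_P(\gamma)$, so the preceding proof applies with $k-1$ sweeps. ∎

## 3 A family of hard estimation problems

Take $x=(\beta,v)\in R^s\times R$ and

$$\frac{d\beta}{dt}=0,\qquad\frac{dv}{dt}=\sum_{j=1}^N\phi_j(t)\,q_j(\beta),\qquad q_j(\beta)=\tfrac12\beta^TH_j\beta,\tag{10}$$

where the $H_j$ are symmetric with Frobenius norm $|H_j|_F\le1$. Let $\mathcal O=I$ and $x^0=x^*=0$. Thus every component is observed and the algorithm starts at the true solution.

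Let $G_j(i)$ be the trapezoidal approximation to $\int_0^{t_i}\phi_j$. Two choices of the $\phi_j$ are used. In both, every $G_j$ is nondecreasing from $0$ to a common value $\alpha$, and $N^{3/2}\alpha\le1$.

**Family I.** Here $N=1$ and $\phi_1=1$, so $\alpha=1$. The equation is autonomous and quadratic.

**Family II.** Let $N\le n-2$, $\ell=\lfloor(n-2)/N\rfloor$ and $h=\ell\Delta t$. Fix a smooth function $0\le\phi\le1$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Set

$$\phi_j(t)=h^r\phi\Big(\frac{t-\Delta t/2}h-j+1\Big).$$

The supports lie in disjoint cells of length $h$. Each cell contains $\ell$ interior nodes, at least a third of them in its closed middle half. Consequently

$$\frac1{3N}\le h\le\frac1N,\qquad\frac{h^{r+1}}3\le\alpha\le h^{r+1}.\tag{11}$$

All these problems satisfy assumptions 1–3. The bound $L$ depends only on $r$, and the matrix in assumption 2 is the identity.

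Write $y_i=(\varepsilon_i',\varepsilon_i'')$ and $\langle a,b\rangle=n^{-1}\sum a_ib_i$. Let $g_j$ be $G_j$ minus its mean, and put

$$z=\frac1n\sum_i\varepsilon_i',\qquad w_j=\langle g_j,\varepsilon''\rangle,\qquad\Gamma_{jl}=\langle g_j,g_l\rangle.$$

A feasible trajectory has constant $\beta$ and $v_i=\overline v+\sum_jg_j(i)q_j(\beta)$. Minimizing over $\overline v$ reduces $\Phi$, up to a constant, to

$$J(\beta)=\tfrac12|\beta-z|^2-\sum_jw_jq_j+\tfrac12\sum_{j,l}\Gamma_{jl}q_jq_l.$$

Its gradient is

$$\nabla J=\beta-z-\sum_jW_jH_j\beta,\qquad W_j=w_j-\sum_l\Gamma_{jl}q_l(\beta).\tag{12}$$

Here $\Gamma\succeq0$ and $|\Gamma_{jl}|\le\alpha^2$. By (4), $|w_j|\le2\alpha M$.

From now on the data are restricted to the event

$$\mathcal E_b=\{\nu/b\le|z|\le M\le b\nu\},$$

whose probability tends to one as $b\to\infty$, uniformly in $n$. Implied constants may depend on $s$ and $b$.

For large $n$, the inequality $J(\beta)\le J(0)$ forces $(\frac12-b\nu)|\beta|\le|z|$, and hence $|\beta|\le3|z|$. On this ball $\nabla^2J=I+O(\nu)$. So for every choice of the $H_j$ there is a unique global minimizer, and

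$$\widehat\beta=z+O(\nu^2).\tag{13}$$

Now draw the $H_j$ independently and uniformly from the Frobenius unit ball. They are independent of the data because $x^*=0$.

A *query* $(j,u)$ returns $H_ju$. One query suffices to answer an evaluation, and $N$ queries with the same $u$ suffice for a sweep. A probe is answered by *disclosing* one $H_j$, that is, by querying a basis. It is therefore enough to bound algorithms that receive the answers to these queries, and extra disclosures can only help them. Call $j$ *light* if $|w_j|<\alpha\nu/b$. All light $H_j$ are disclosed at the outset.

A *stage* is a bounded stopping time in the sequence of queries. Its history $\mathcal H$ consists of the data, the algorithm's random seed and the answers so far. At a given stage, let $V_j$ be the span of the vectors queried for $H_j$, and let $P_j$ be the orthogonal projection onto $V_j^\perp$. Call $j$ *open* if $V_j\ne R^s$. Put

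$$D_j=P_jH_jP_j,\qquad\widetilde H_j=H_j-D_j,\qquad\rho_j^2=1-|\widetilde H_j|_F^2.$$

**Lemma 5.** *The $\widetilde H_j$ are determined by $\mathcal H$. Given $\mathcal H$, the $D_j$ are independent, and $D_j$ is uniform on the Frobenius ball of radius $\rho_j$ in the symmetric matrices on $V_j^\perp$.*

*Proof.* Knowing $H_j$ on $V_j$ is equivalent to knowing $\widetilde H_j$, and $\widetilde H_j$ is orthogonal to $D_j$ in the Frobenius inner product. Given the past, the next query is a fixed linear measurement of one matrix. Conditioning a uniform distribution on a product of balls by such a measurement leaves it uniform on the corresponding slice. Induction on the number of queries proves the claim, and the decision to stop adds no information beyond the history. ∎

Let $\widetilde\beta$ be the minimizer for the problem with matrices $\widetilde H_j$. It is determined by $\mathcal H$ and also satisfies (13). Define

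$$\omega^2=\sum_j\rho_j^2|P_j\widetilde\beta|^2,\qquad\tau=\alpha\nu\omega,\qquad Y=\sum_jw_jD_j\widetilde\beta.$$

Call a subspace $S$ *admissible* if $S+V_j\ne R^s$ for every open $j$. The next lemma identifies $\tau$ as the scale of the remaining uncertainty, however small it has become.

**Lemma 6.** *On $\mathcal E_b$, at every stage,*

$$|\widehat\beta-\widetilde\beta|\lesssim\sqrt N\,\tau,\qquad E\big(|\widehat\beta-\widetilde\beta-Y|\;\big|\;\mathcal H\big)\lesssim\nu\tau.\tag{14}$$

*If a point $a$ and an admissible subspace $S$ are determined by $\mathcal H$, then for every $\eta>0$,*

$$\Pr\big(\operatorname{dist}(\widehat\beta,a+S)<\eta\tau\;\big|\;\mathcal H\big)\lesssim\eta+\sqrt\nu.\tag{15}$$

*Proof.* Let $W_j$ and $\widetilde W_j$ be the coefficients in (12) for the two problems, both evaluated at $\widetilde\beta$. Stationarity of $\widetilde\beta$ in its own problem gives

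$$-\nabla J(\widetilde\beta)=Y+\sum_j(\widetilde W_j-w_j)D_j\widetilde\beta+\sum_j(W_j-\widetilde W_j)H_j\widetilde\beta.\tag{16}$$

Since $|\widetilde\beta|\lesssim\nu$ and $|D_j\widetilde\beta|\le\rho_j|P_j\widetilde\beta|$,

$$|\widetilde W_j-w_j|\lesssim N\alpha^2\nu^2\le\alpha\nu^2,\qquad|W_j-\widetilde W_j|\le\alpha^2|\widetilde\beta|\sum_l|D_l\widetilde\beta|\lesssim\alpha\sqrt N\,\tau.$$

The last sum in (16) is therefore $O(N^{3/2}\alpha\nu\tau)=O(\nu\tau)$.

By Cauchy-Schwarz, the first two terms of (16) are $O(\sqrt N\tau)$. Given $\mathcal H$, each is a sum of independent centred vectors, so their root mean squares are $O(\tau)$ and $O(\nu\tau)$ respectively. Both minimizers lie in the ball where $\nabla^2J=I+O(\nu)$. Hence $\widehat\beta-\widetilde\beta=-(I+O(\nu))\nabla J(\widetilde\beta)$, and (14) follows.

For (15) assume $\tau>0$, since otherwise the event is empty. For each open $j$ the space $S^\perp\cap V_j^\perp$ is nonzero. Thus $\sum_u|P_ju|^2\ge1$, where $u$ runs through an orthonormal basis of $S^\perp$. Some member of this basis then satisfies

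$$\sum_j\rho_j^2|P_j\widetilde\beta|^2|P_ju|^2\ge\omega^2/s.$$

The uniform distribution on a $p$-dimensional ball of radius $\rho$ has covariance $\rho^2I/(p+2)$. The symmetric part of $(P_ju)(P_j\widetilde\beta)^T$ has squared Frobenius norm at least $|P_ju|^2|P_j\widetilde\beta|^2/2$. As no open index is light, it follows that

$$\operatorname{Var}(u^TY\mid\mathcal H)\gtrsim\tau^2.$$

Given $\mathcal H$, the variable $u^TY$ is a linear image of a uniform distribution on a convex set, so it is log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation [10]. Therefore $|u^T(\widetilde\beta-a+Y)|<(\eta+\sqrt\nu)\tau$ has conditional probability $O(\eta+\sqrt\nu)$. By (14) and Markov's inequality, $|\widehat\beta-\widetilde\beta-Y|>\sqrt\nu\,\tau$ has conditional probability $O(\sqrt\nu)$. Together these prove (15). ∎

## 4 Lower bounds for the smoothing problem

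Write $\beta^{\rm out}$ for the parameter value returned by an algorithm. In both theorems the ODE is fixed, and the probability refers to the measurement errors and the algorithm's seed.

**Theorem 7.** *Fix $r$, $\sigma$, $k\ge1$, $s$ and $0<\delta<1$. There are $\kappa>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(a) Let $s\ge k$ and $0\le K\le n/3$. Suppose an algorithm uses at most $k$ sweeps, the first at the starting parameter value, and at most $K$ probes. Then for some problem in Family II,*

$$\Pr\big(|\beta^{\rm out}-\widehat\beta|\ge\kappa\nu\gamma^k\big)\ge1-\delta.$$

*(b) Let $s\ge12k(k+1)$. Suppose an algorithm uses at most $kn$ evaluations, at arbitrary points, and no probes. Then for some problem in Family II,*

$$\Pr\big(|\beta^{\rm out}-\widehat\beta|\ge\kappa\nu\,n^{-(r+1)(k+2)}\big)\ge1-\delta.$$

*Proof.* It suffices to prove the bounds for random $H_j$, since averaging then supplies a fixed choice. For (a) take $N=\max(64,2K)$ and $\theta=1/8$. For (b) take $N=n-2$ and $\theta=1/(5(k+1))$. In both cases $8/\theta\le N\le n-2$ for large $n$.

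*Step 1: few indices are light.* The sequence $G_j$ equals $0$ before cell $j$ and $\alpha$ after it. Hence

$$\langle g_j,g_j\rangle\ge\frac{\alpha^2\ell}{4n}\min(j-1,N-j)\ge\frac{\alpha^2}{12N}\min(j-1,N-j).$$

At most $\theta N/2$ indices have $\min(j-1,N-j)<\theta N/8$. The weight $w_j$ is normal with variance $\nu^2\langle g_j,g_j\rangle$, so each other index is light with probability $O(1/(b\sqrt\theta))$, with an absolute constant.

By Markov's inequality, $b$ can be fixed so that, with probability at least $1-\delta/2$, the event $\mathcal E_b$ holds and at most $\theta N$ indices are light. Condition on such data.

*Step 2: choice of stages.* Stages $0,\dots,p$ will be chosen, the last being termination, together with subspaces $S_j^l$ determined at stage $l$. They will have two properties.

- At stage $0$, at least $2\theta N$ indices have $V_j=\{0\}$.
- For each $l<p$, there are at least $2\theta N$ indices for which $S_j^l$ is admissible at stage $l$ and $V_j=S_j^l$ at stage $l+1$.

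The indices in the second property need not be known at stage $l$.

In case (a), pad the algorithm to exactly $k$ sweeps and put $p=k-1$. For $l<p$, place stage $l$ just before sweep $l+2$. The first sweep has $\beta=0$ and contributes nothing to the $V_j$. Let every $S_j^l$ be the span of the parameter values of sweeps $2,\dots,l+2$. This space has dimension less than $s$ and contains $V_j$ for every open $j$, so it is admissible. At least $N-K-\theta N\ge2\theta N$ matrices are never disclosed, which gives both properties.

In case (b), put $p=k+1$ and divide the evaluations into $p$ consecutive batches of size at most $\lceil kn/(k+1)\rceil$. Stage $l$ follows batch $l$, and stage $0$ precedes them all. Disclose $H_j$ as soon as its cell has received $6k(k+1)$ evaluations. This affects at most $n/(6(k+1))\le\theta N$ indices.

Let $S_j^l$ be the value of $V_j$ at stage $l$. Every open index has $\dim V_j<s/2$, so its $S_j^l$ is admissible. Each batch misses at least $5\theta N-3$ cells, and at most $2\theta N$ matrices are ever disclosed. Both properties follow for large $n$.

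*Step 3: the uncertainty cannot fall quickly.* Fix a small $\eta>0$, and let subscripts on $\tau$ and $\omega$ indicate the stage. Call $j$ *bad* if either of the following holds:

- $|H_j|_F^2>1-\eta^2$;
- for some $l<p$, the space $S_j^l$ is admissible at stage $l$ and $\operatorname{dist}(\widehat\beta,S_j^l)<\eta\tau_l$.

The first event has probability $O(\eta^2)$, and the second is covered by (15). By Markov's inequality, at most $\theta N$ indices are bad, except with probability $O(\eta+\sqrt\nu)$. An index that is not bad has $\rho_j\ge\eta$ at every stage.

Suppose at most $\theta N$ indices are bad, and put $\gamma_N=\sqrt N\alpha\nu$. The first property and (13) give $\omega_0\gtrsim\eta\sqrt{\theta N}\,\nu$. Thus

$$\tau_0\gtrsim\eta\sqrt\theta\,\gamma_N\nu.$$

For $l<p$, let $\mathcal J$ be the set of indices in the second property that are not bad. It has at least $\theta N$ members. With projections taken at stage $l+1$, the triangle inequality and (14) give

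$$\sqrt{\theta N}\,\eta\tau_l\le\Big(\sum_{j\in\mathcal J}|P_j\widehat\beta|^2\Big)^{1/2}\le\frac{\omega_{l+1}}\eta+O(N\tau_{l+1})\lesssim\frac{\omega_{l+1}}\eta.$$

The last inequality uses $N\tau_{l+1}\le\nu\omega_{l+1}$. Multiplication by $\alpha\nu$ yields

$$\tau_{l+1}\gtrsim\eta^2\sqrt\theta\,\gamma_N\tau_l.$$

*Step 4: the output.* Apply (15) at termination with $a=\beta^{\rm out}$ and $S=\{0\}$. The error is at least $\eta\tau_p$, except with probability $O(\eta+\sqrt\nu)$. Fix $\eta$, and then $n_0$, so that the exceptional probabilities in Steps 3 and 4 total at most $\delta/2$.

With probability at least $1-\delta$, the error is now at least a constant multiple of $\nu\gamma_N^{p+1}$. By (11), $\gamma_N$ has order $\nu N^{-r-1/2}$. Substituting the values of $N$ and $p$ proves both parts. ∎

For $K=0$, Theorems 3 and 7 show that the order $\nu^{k+1}$ of the Bock iteration is optimal when $s\ge k$. The constant can also be compared with Osborne's multiplier.

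Two classical facts are used. Anderson's inequality [2] gives $\Pr(|a+U|<t)\le\Pr(|U|<t)$ for a symmetric log-concave random vector $U$. Second, let $\Xi$ be a symmetric $s\times s$ matrix whose entries on and above the diagonal are independent centred normals, with variance $2$ on the diagonal and $1$ above it. Then $|\Xi|/\sqrt s\to2$ in probability [4].

**Theorem 8.** *Fix $\sigma$, $k\ge1$ and $0<\delta<1$. For every sufficiently large $s$ there are $\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, and suppose an algorithm uses at most $k$ sweeps, the first at the starting value $\beta^0$, and no probes. Then for some problem in Family I, with probability at least $1-\delta$, the Bock multiplier satisfies $\varpi\ge\kappa\nu$ and*

$$|\beta^{\rm out}-\widehat\beta|\ge(1-\delta)\Big(\frac\varpi2\Big)^k|\beta^0-\widehat\beta|.$$

*Proof.* Drop the index $j$ and take $H$ random as before. Choose $b=b(s)$ so that $\mathcal E_b\cap\{|w|\ge\nu/b\}$ has probability at least $1-1/s$, and work on this event. Below, $o(1)$ denotes convergence to zero in probability, uniformly over algorithms, as first $n\to\infty$ and then $s\to\infty$.

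In the coordinates $(\beta,\overline v)$ on the feasible set, the reduced forms of $A$ and $\widehat B$ are

$$\operatorname{diag}\big(I+\Gamma H\widehat\beta\widehat\beta^TH,\ 1\big)\qquad\text{and}\qquad\operatorname{diag}\big(-W(\widehat\beta)H,\ 0\big).$$

The formula for the derivative in Lemma 2 then gives $\varpi=(1+o(1))|w||H|$.

The matrix $H$ has the distribution of $R\,\Xi/|\Xi|_F$, where $R$ is an independent radius with $R=1+o(1)$. Since $|\Xi|_F=(1+o(1))s$,

$$|H|=(2+o(1))s^{-1/2},\qquad\varpi=(2+o(1))|w|s^{-1/2}.\tag{17}$$

This gives the lower bound on $\varpi$.

Use the stages of Theorem 7(a). At each of them $|\widetilde H|_F^2\le2k|H|^2$, so $\rho=1+o(1)$. Put $d=\operatorname{dist}(\widehat\beta,V)$. By (14), for fixed $s$,

$$|P\widetilde\beta|=(1+O(\nu))d,\qquad\widehat\beta=\widetilde\beta+wD\widetilde\beta+O_P(\nu^2d).$$

Let a point $a$ and a subspace $S\supseteq V$ of dimension at most $k$ be determined by the history. Let $U$ be the projection of $D\widetilde\beta$ onto $S^\perp$.

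By Lemma 5, $D/\rho$ has the representation just used for $H$, now on $V^\perp$. For a unit vector $u$, the vector $\Xi u$ is normal with covariance $I+uu^T$. Its projection onto $S^\perp$ therefore has length $(1+o(1))\sqrt s$. It follows that

$$|U|=(1+o(1))s^{-1/2}d.$$

Given the history, $U$ is symmetric and log-concave. Anderson's inequality and (17) imply

$$\operatorname{dist}(\widehat\beta,a+S)\ge(1-o(1))\,\frac\varpi2\,d.\tag{18}$$

Initially $d=|\widehat\beta|=|\beta^0-\widehat\beta|$. Apply (18) at each of the $k-1$ later sweeps, with $a=0$ and $S$ the enlarged span. Apply it once more at termination, with $a=\beta^{\rm out}$ and $S=V$. Multiplying these inequalities and averaging over $H$ completes the proof. ∎

**Remark 9.** The factor $1/2$ is attained on this random family by sweeping at the current $\widetilde\beta$ and finally returning $\widetilde\beta$. The shift in Anderson's inequality is then zero, so (18) is an asymptotic equality.

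**Remark 10.** Every problem (10) is determined by $s+1$ sweeps, so the condition $k\le s$ in Theorem 7(a) is exact for these families. No lower bound is claimed for $k\to\infty$ with $s$ fixed, where secant methods can converge superlinearly.

## 5 Appendix

Let $c(x)=0$, $\|x\|\le2$ and $T_i=\nabla_{xx}^2f(t_i,x_i)$. The claim used in Theorem 3 is that the interpolant of Section 2 satisfies $\max|T_i-\overline T_i|\lesssim K^{-r}$.

Write $\partial u_i=(u_{i+1}-u_i)/\Delta t$. Call a sequence *$p$-regular* if $\partial^au$ is bounded independently of $n$ for all $a\le p$. Shifts, sums and products preserve this property.

Composition with a function $F$ having bounded derivatives up to order $p$ on a convex set also preserves it. This follows by induction on $p$ from

$$\partial F(u)_i=\Big(\int_0^1\nabla F\big((1-\xi)u_i+\xi u_{i+1}\big)\,d\xi\Big)\,\partial u_i,$$

because the integral is a $C^{p-1}$ function of $(u_i,u_{i+1})$.

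The constraints read $\partial x_i=\frac12\big(f(t_i,x_i)+f(t_{i+1},x_{i+1})\big)$. So $p$-regularity of $x$ implies $(p+1)$-regularity for $p<r$. Hence $x$, and then $T$, is $r$-regular.

Each block has length $O(1/K)$ in time. By Newton's forward difference formula, $T$ differs on the block from a polynomial of degree less than $r$ by $O(K^{-r})$. The interpolation nodes are separated by at least $1/(2r)$ of the block length, so the Lebesgue constant is at most $r(2r)^{r-1}$. The claim follows.
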